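# Instrumented Principal Component Analysis: A Short Proof of the Asymptotic Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Kelly, Pruitt, and Su on instrumented principal component analysis (IPCA). Under a general, possibly sample-dependent normalization, the least squares estimator is consistent, and its error splits linearly into an optimization part and a normalization part. The concentrated target function is a time average of quadratic forms of fixed dimension, and differentiation preserves that form. One inequality therefore gives the uniform convergence of the target function and all its derivatives. The proof needs only two moments of the factors, and it avoids an incorrect identification step in the original argument.

## 1 Introduction

Latent factor models become more useful when their loadings can move with observed data. Kelly, Pruitt, and Su (2019a, henceforth KPS) study the model

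$$x_{i,t}=c_{i,t}\Gamma^0 f_t+e_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{1}$$

where $c_{i,t}$ is a row of $L$ observed instruments, $f_t$ holds $K$ latent factors, and $\Gamma^0$ is $L\times K$. IPCA fits (1) by least squares. The central result of KPS is their Theorem 2, a decomposition of the estimation error, which builds on the consistency result in their Theorem 1. We prove both and keep their numbers.[^1]

The idea is to take limits for a class of functions that is closed under differentiation, so that no derivative has to be expanded. KPS split the score into six terms and control them through five lemmas, one with eleven steps. Here Proposition 1 replaces that work. It also proves the convergence of the sample Hessian, which KPS assert in their equation (47).

For comparison, Bai (2003) and Fan, Liao, and Wang (2016) analyze estimators given by eigenvectors. So do Chen, Roussanov, and Wang (2023) and Choi and Yuan (2025), who first reduce models like (1) to an $L$-dimensional time series by cross-sectional regression. We use a similar reduction. Their spectral arguments do not cover IPCA, whose weights change from date to date.

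**Estimation:** We write the concentrated target function in terms of instrument-managed portfolios. This form is due to Kelly, Pruitt, and Su (2019b). Our contribution is to run the whole asymptotic argument through it.

**Rotational Identification:** We identify $\Gamma^0$ from the minimum of the limiting target function, following the usual scheme for extremum estimators (Newey and McFadden 1994). KPS use the zeros of the limiting score, which can include spurious points. The device of stacking the first-order condition with the normalization is theirs, and has precedents in Silvey (1959) and Shapiro (1986).

**Asymptotics:** Theorems 1 and 2 have the same conclusions as in KPS. They allow random, time-varying instrument moments and need no mixing condition or central limit theorem. The KPS argument uses some regularity conditions that it does not list. We state them, say where KPS use them, and add no others. One of them concerns the invertibility of sample second moments, and Appendix B.1 shows that both theorems are false without it.

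The proof is complete at the end of Section 5.1. The rest of Section 5 derives the normal limits and the factor rate as consequences.

[^1]: All references to KPS statements and equations concern the draft of December 8, 2019.

## 2 The Data Generating Process

Norms are Frobenius norms, and $\mathrm{vect}$ stacks the rows of a matrix. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$, with the constant free of $N,T,t,\Gamma$ and the sample. Limits are taken along any sequence with $N,T\to\infty$.

### 2.1 Stochastic Panel

The data form a stochastic panel in the sense of KPS. Two commuting measure-preserving maps generate the array, one advancing $i$ and the other $t$. Events invariant under both have probability 0 or 1, and the cross section is exchangeable. Let $\mathfrak F$ be the σ-field of events invariant under the cross-sectional map. The factors are $\mathfrak F$-measurable. We use two consequences.

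- **(P1)** At each date, the pairs $(c_{i,t},e_{i,t})$ are i.i.d. across $i$ given $\mathfrak F$.
- **(P2)** For integrable $g$, the series $\big(f_t,\ \mathbb E[g(c_{1,t},e_{1,t})\mid\mathfrak F]\big)$ is stationary and ergodic.

Indeed, by the ergodic theorem, conditional expectation given $\mathfrak F$ is the almost sure and $L^1$ limit of averages over cross-sectional shifts. By de Finetti's theorem, the cross section is i.i.d. given a random law $\nu$. For a bounded function of $k$ consecutive units, the limit is therefore its integral under $\nu^{\otimes k}$, which gives (P1). Since the maps commute, the time shift maps $\mathfrak F$ into itself and commutes with this limit. A time-invariant event in $\mathfrak F$ is invariant under both maps, which gives (P2).

### 2.2 Specific Assumptions

Put $z_{i,t}=c_{i,t}^\top e_{i,t}$, and define

$$u_t=\frac1N\sum_i z_{i,t},\qquad W_t=\frac1N\sum_i c_{i,t}^\top c_{i,t},\qquad \Omega_t=\mathbb E[c_{i,t}^\top c_{i,t}\mid\mathfrak F].$$

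The first four assumptions are those of KPS, with the second weakened.

**Assumption 1** (Orthogonality). $\mathbb E[z_{i,t}\mid\mathfrak F]=0$.

**Assumption 2** (Moments). $\mathbb E\|f_t\|^2<\infty$ and $\mathbb E\|z_{i,t}\|^2<\infty$.

**Assumption 3** (Parameter Space). $\Psi$ is a compact set of $L\times K$ matrices of rank $K$, and $\Gamma^0\in\Psi$.

**Assumption 4** (Instruments). For some constants $\bar c,\epsilon>0$, almost surely $\|c_{i,t}\|\le\bar c$ and $\det\Omega_t>\epsilon$.

Assumption 4 implies $\Omega_t\succeq\lambda\mathbb I_L$ for a constant $\lambda>0$.

**Assumption 5** (Nonsingularity).

(a) $V^{ff}=\mathbb E f_tf_t^\top$ is positive definite.

(b) For some $\kappa>0$, the event $\mathcal E=\{\Gamma^\top W_t\Gamma\succeq\kappa\mathbb I_K\text{ for all }\Gamma\in\Psi,\ t\le T\}$ has probability tending to one.

KPS use (a) in their Appendix A.4. They use an almost sure version of (b) in steps 8 and 11 of the proof of their Lemma 9, treating it as a consequence of Assumptions 3 and 4. It does follow from them whenever $\log T=o(N)$. Hoeffding's inequality, applied entrywise given $\mathfrak F$, yields

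$$\Pr\Big(\max_{t\le T}\|W_t-\Omega_t\|>\lambda/2\Big)\le 2L^2T\exp\big(-N\lambda^2/(8L^2\bar c^4)\big),$$

and off this event $W_t\succeq(\lambda/2)\mathbb I_L$ for all $t\le T$.

Assumptions 1–5 hold from now on, and sample quantities are computed on $\mathcal E$. All cross-sectional sampling error is measured by one variable,

$$d_t=\|u_t\|+\|W_t-\Omega_t\|\,\|f_t\|,\qquad\text{with}\qquad \mathbb E d_t^2\lesssim 1/N. \tag{2}$$

The bound holds because (P1) and Assumption 1 give $\mathbb E\|u_t\|^2=\mathbb E\|z_{i,t}\|^2/N$ and $\mathbb E[\|W_t-\Omega_t\|^2\mid\mathfrak F]\le\bar c^4/N$.

## 3 Estimation and Normalization

### 3.1 Estimation as Optimization

Stack the date-$t$ observations into $x_t$ and $C_t$. The target function and its score are

$$G(\Gamma)=\frac1{2NT}\sum_t\min_{g\in\mathbb R^K}\|x_t-C_t\Gamma g\|^2,\qquad S(\Gamma)=\frac{\partial G(\Gamma)}{\partial\gamma},\qquad\gamma=\mathrm{vect}\,\Gamma.$$

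Define the managed portfolios and their population counterparts,

$$m_t=C_t^\top x_t/N=W_t\Gamma^0f_t+u_t,\qquad m_t^0=\Omega_t\Gamma^0f_t.$$

The inner minimum is attained at $\widehat f_t(\Gamma)=(\Gamma^\top W_t\Gamma)^{-1}\Gamma^\top m_t$. With $P(\Gamma,W)=\Gamma(\Gamma^\top W\Gamma)^{-1}\Gamma^\top$, substitution gives

$$G(\Gamma)-G(\Gamma^0)=\frac1{2T}\sum_t m_t^\top\big[P(\Gamma^0,W_t)-P(\Gamma,W_t)\big]m_t. \tag{3}$$

### 3.2 Normalization and Identification Condition

A *rotation* of $\Gamma$ is a matrix $\Gamma R$ with $R$ invertible. Clearly $G(\Gamma R)=G(\Gamma)$.

An *identification condition* is a set $\Theta=\{\Gamma\in\Psi:I(\Gamma)=0\}$ that contains a rotation of every element of $\Psi$. The vector-valued *identification function* $I$ may depend on the sample. KPS require exactly one such rotation, but any measurable choice will do.

The estimator $\widehat\Gamma$ minimizes $G$ over $\Theta$, and hence over $\Psi$. The normalized true parameter $\Gamma^0_{N,T}$ is the rotation of $\Gamma^0$ in $\Theta$.

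## 4 Consistency

### 4.1 Target Function Convergence

**Proposition 1** (Uniform Convergence of Quadratic Forms). *Let $\phi(\Gamma,W)$ be a smooth $L\times L$ matrix function on the open set $\{\det\Gamma^\top W\Gamma\ne0\}$. Then*

$$\frac1T\sum_t m_t^\top\phi(\Gamma,W_t)\,m_t\ \xrightarrow{p}\ \mathbb E\big[m_t^{0\top}\phi(\Gamma,\Omega_t)\,m_t^0\big]$$

*uniformly on $\Psi$. The limit is smooth, and every derivative in $\Gamma$ of the left side converges in the same sense to that derivative of the limit.*

*Proof.* Let $\mathcal W$ be the compact set of symmetric $W$ with $\|W\|\le\bar c^2$ and $\Gamma^\top W\Gamma\succeq\kappa\mathbb I_K$ for all $\Gamma\in\Psi$. After reducing $\kappa$ if necessary, it contains $\Omega_t$ as well as $W_t$. On the compact set $\Psi\times\mathcal W$, the function $\phi$ is bounded and Lipschitz. Since $\|m_t-m_t^0\|\lesssim d_t$ and $\|m_t^0\|\lesssim\|f_t\|$,

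$$\sup_{\Gamma\in\Psi}\big|m_t^\top\phi(\Gamma,W_t)m_t-m_t^{0\top}\phi(\Gamma,\Omega_t)m_t^0\big|\lesssim d_t^2+d_t\|f_t\|. \tag{4}$$

By (2) and Cauchy–Schwarz, the time average of the right side has mean $O(N^{-1/2})$, whatever $T$ is.

The remaining average $T^{-1}\sum_t m_t^{0\top}\phi(\Gamma,\Omega_t)m_t^0$ does not involve $N$. By (P2), it converges almost surely to its mean at each $\Gamma$. Its Lipschitz constant in $\Gamma$ is $\lesssim T^{-1}\sum_t\|f_t\|^2=O_p(1)$, and its mean is also Lipschitz. A finite net of $\Psi$ therefore makes the convergence uniform.

Differentiating in $\Gamma$ only replaces $\phi$ by another smooth function, to which the same argument applies. Derivatives pass under the expectation because they are locally dominated by a multiple of $\|f_t\|^2$. □

Apply this to (3), using $P(\Gamma^0,\Omega_t)\Omega_t\Gamma^0=\Gamma^0$. It follows that $G-G(\Gamma^0)$ converges uniformly in probability, together with its gradient and Hessian, to

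$$G^0(\Gamma)=\tfrac12\mathbb E\big[f_t^\top\Gamma^{0\top}M_t(\Gamma)\Gamma^0f_t\big],\qquad M_t(\Gamma)=\Omega_t-\Omega_tP(\Gamma,\Omega_t)\Omega_t. \tag{5}$$

**Proposition 2** (Identification up to Rotation). *For $\Gamma\in\Psi$ and any $L\times K$ matrix $\Delta$, we have $\mathbb E[f_t^\top\Delta^\top M_t(\Gamma)\Delta f_t]\ge0$, with equality if and only if $\Delta=\Gamma A$ for some $A$. In particular, $G^0\ge0$, with equality exactly at the rotations of $\Gamma^0$.*

*Proof.* We have $b^\top M_t(\Gamma)b=\min_g(b-\Gamma g)^\top\Omega_t(b-\Gamma g)$. This is nonnegative and vanishes exactly when $b$ lies in the column space of $\Gamma$. So the expectation vanishes exactly when $\Delta f_t$ lies in that space almost surely. By Assumption 5(a), $f_t$ is not confined to a proper subspace, so this means $\Delta=\Gamma A$. When $\Delta=\Gamma^0$, which has rank $K$, the matrix $A$ is invertible. □

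KPS's Proposition 2 says that the gradient of $G^0$ vanishes only at rotations of $\Gamma^0$. This is false. With $K=1$, $\Omega_t=\mathbb I_2$, and $\Gamma^0=(1,0)^\top$, we get $G^0(\Gamma)=\frac12V^{ff}\,\Gamma_2^2/\|\Gamma\|^2$, whose gradient also vanishes at $(0,1)^\top$. We therefore use the value of $G^0$.

### 4.2 Identification Function and Estimator Convergence

**Condition 1.** *There is a deterministic continuous function $I^0$ with $\sup_\Psi\|I-I^0\|\xrightarrow{p}0$. Among the rotations of $\Gamma^0$ in $\Psi$, it vanishes at $\Gamma^0$ and nowhere else.*

This is KPS's Condition 1, with uniqueness required only for the rotations of $\Gamma^0$. Continuity is implicit in the standard consistency argument they invoke.

**Theorem 1** (Consistency). *Under Assumptions 1–5 and Condition 1, $\widehat\Gamma\xrightarrow{p}\Gamma^0$ and $\Gamma^0_{N,T}\xrightarrow{p}\Gamma^0$. Hence $\widehat\Gamma-\Gamma^0_{N,T}\xrightarrow{p}0$.*

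*Proof.* The function $\rho=G^0+\|I^0\|$ is continuous and nonnegative on the compact set $\Psi$. By Proposition 2, its only zero is $\Gamma^0$. It is thus bounded away from zero outside each neighborhood of $\Gamma^0$, and it suffices to show that $\rho=o_p(1)$ at both points.

Both points solve $I=0$, so $\|I^0\|=o_p(1)$ at both. Also $G^0(\Gamma^0_{N,T})=0$, while

$$0\le G^0(\widehat\Gamma)=G(\widehat\Gamma)-G(\Gamma^0)+o_p(1)\le o_p(1).\qquad\square$$

## 5 Asymptotic Distributions

### 5.1 The Result for a General Normalization

Let $H^0$ be the Hessian of $G^0$ at $\Gamma^0$, and let $J^0$ be the Jacobian of $I^0$ there, both with respect to $\gamma$.[^2]

**Condition 2.**

(a) *$\Gamma^0$ is interior to $\Psi$.*

(b) *With probability tending to one, $I$ is continuously differentiable on a fixed ball around $\Gamma^0$. Its Jacobian converges in probability to $J^0$, uniformly on any sequence of balls shrinking to $\Gamma^0$.*

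(c) *$\Lambda=H^{0\top}H^0+J^{0\top}J^0$ is invertible.*

KPS use (a) to obtain $S(\widehat\Gamma)=0$, use (b) in their equations (43) and (47), and need (c) to state their theorem.

Let $\Gamma^*$ be either $\Gamma^0$ or $\Gamma^0_{N,T}$. By Theorem 1, the segment from $\Gamma^*$ to $\widehat\Gamma$ shrinks to $\Gamma^0$ in probability. With probability tending to one, $\widehat\Gamma$ is then an interior minimizer, so $S(\widehat\Gamma)=0$ as well as $I(\widehat\Gamma)=0$. Integrating along the segment gives

$$\bar H(\widehat\gamma-\gamma^*)=-S(\Gamma^*),\qquad\bar J(\widehat\gamma-\gamma^*)=-I(\Gamma^*),$$

where $\bar H$ and $\bar J$ are the averages over the segment of the Jacobians of $S$ and $I$. Proposition 1 gives $\bar H\xrightarrow{p}H^0$, and Condition 2(b) gives $\bar J\xrightarrow{p}J^0$.

Multiply the two equations by $H^{0\top}$ and $J^{0\top}$ and add them. The resulting coefficient matrix converges in probability to $\Lambda$, so

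$$\widehat\gamma-\gamma^*=-\big(\Lambda^{-1}+o_p(1)\big)\big(H^{0\top}S(\Gamma^*)+J^{0\top}I(\Gamma^*)\big). \tag{6}$$

**Theorem 2** (Decomposition of the Estimation Error). *Under Assumptions 1–5 and Conditions 1–2,*

$$\widehat\gamma-\gamma^0=-\Lambda^{-1}\big(H^{0\top}S(\Gamma^0)+J^{0\top}I(\Gamma^0)\big)+o_p\big(\|S(\Gamma^0)\|+\|I(\Gamma^0)\|\big),$$

$$\widehat\gamma-\gamma^0_{N,T}=-\Lambda^{-1}H^{0\top}S(\Gamma^0)+o_p\big(\|S(\Gamma^0)\|\big).$$

*Proof.* The first line is (6) with $\Gamma^*=\Gamma^0$.

For the second, take $\Gamma^*=\Gamma^0_{N,T}=\Gamma^0R$. Then $I(\Gamma^*)=0$, and $R\xrightarrow{p}\mathbb I_K$ by Theorem 1 and the full rank of $\Gamma^0$. Differentiating the identity $G(\Gamma R)=G(\Gamma)$ in $\Gamma$ gives

$$S(\Gamma^0R)=(\mathbb I_L\otimes R^{-1})S(\Gamma^0)=\big(\mathbb I_{LK}+o_p(1)\big)S(\Gamma^0).$$

Substitute this into (6). □

[^2]: KPS define $S$ as we do, but their formula (21) and its limit carry the opposite sign. Reversing the signs of both $S$ and $H^0$ leaves Theorem 2 unchanged.

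### 5.2 The Hessian and the Distribution of the Score

**Lemma 1** (Formula for $H^0$). *We have $H^0=\mathbb E[M_t(\Gamma^0)\otimes f_tf_t^\top]$, with kernel $\{\mathrm{vect}(\Gamma^0A):A\in\mathbb R^{K\times K}\}$. Thus Condition 2(c) holds if and only if $J^0\mathrm{vect}(\Gamma^0A)=0$ implies $A=0$.*

*Proof.* Since $M_t(\Gamma)\Gamma=0$, equation (5) gives

$$G^0(\Gamma^0+\Delta)=\tfrac12\mathbb E[f_t^\top\Delta^\top M_t(\Gamma^0+\Delta)\Delta f_t]=\tfrac12\mathbb E[f_t^\top\Delta^\top M_t(\Gamma^0)\Delta f_t]+O(\|\Delta\|^3).$$

This identifies the Hessian, and Proposition 2 gives its kernel. Finally, $\ker\Lambda=\ker H^0\cap\ker J^0$. □

For normal limits we add KPS's Assumptions 5 and 6.

**Assumption 6.** $\Omega_t$ equals a constant $\Omega$, and $(NT)^{-1/2}\sum_{i,t}\mathrm{vect}(z_{i,t}f_t^\top)\xrightarrow{d}\mathrm{Normal}(0,\Omega^{cef})$, where $\Omega^{cef}$ is the finite variance of one summand.

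When $T/N$ does not vanish, we also use the following condition, which KPS do not impose. Appendix B.2 shows that their normal limit can fail under their assumptions alone.

**Assumption 7** (Exogeneity). $z_{i,t}$ has mean zero given $\mathfrak F$, all instruments dated $t$ or earlier, and all errors other than $e_{i,t}$ dated $t$ or earlier.

Define $B(W)=(\Gamma^{0\top}W\Gamma^0)^{-1}\Gamma^{0\top}$ and $Q(W)=\mathbb I_L-W\Gamma^0B(W)$, with values $B^0$ and $Q^0$ at $\Omega$. Put

$$\mu=\mathrm{vect}\big(Q^0\,\mathbb E[z_{i,t}z_{i,t}^\top]\,B^{0\top}\big),\qquad\mathbb V=(Q^0\otimes\mathbb I_K)\,\Omega^{cef}\,(Q^0\otimes\mathbb I_K)^\top.$$

**Proposition 3** (Distribution of the Score). *Let Assumption 6 hold and let $\sqrt{T/N}\to r<\infty$. If $r>0$, let Assumption 7 hold too. Then*

$$-\sqrt{NT}\,S(\Gamma^0)\xrightarrow{d}Z\sim\mathrm{Normal}(r\mu,\mathbb V).$$

*Proof.* The envelope theorem gives $S(\Gamma)=-T^{-1}\sum_t\mathrm{vect}\big[(m_t-W_t\Gamma\widehat f_t(\Gamma))\widehat f_t(\Gamma)^\top\big]$. Since $\widehat f_t(\Gamma^0)=f_t+B(W_t)u_t$,

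$$-S(\Gamma^0)=\frac1T\sum_t\mathrm{vect}\big[Q(W_t)u_t\,(f_t+B(W_t)u_t)^\top\big]. \tag{7}$$

Each bracket differs from $Q^0u_tf_t^\top$ by $\lesssim d_t^2$. By (2),

$$-\sqrt{NT}\,S(\Gamma^0)=(Q^0\otimes\mathbb I_K)\frac1{\sqrt{NT}}\sum_{i,t}\mathrm{vect}(z_{i,t}f_t^\top)+O_p\big(\sqrt{T/N}\big). \tag{8}$$

This settles $r=0$. For $r>0$, Appendix A shows that the remainder converges in probability to $r\mu$. □

If $\mathbb E[e_{i,t}^2\mid\mathfrak F,c_{i,t}]$ is $\mathfrak F$-measurable, then $\mu=0$, because $Q^0\Omega\Gamma^0=0$. In that case bounded $T/N$ suffices, by passing to subsequences.

### 5.3 Specific Cases

Under the hypotheses of Theorem 2 and Proposition 3,

$$\sqrt{NT}\,(\widehat\gamma-\gamma^0_{N,T})\xrightarrow{d}\Lambda^{-1}H^0Z. \tag{9}$$

We check Conditions 1 and 2 for the two KPS normalizations, taking $\Gamma^0$ to be interior and $\Psi$ to contain the normalized matrices.

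**Identity block.** Let $I(\Gamma)$ be the top $K\times K$ block of $\Gamma$ minus $\mathbb I_K$, vectorized, with $I(\Gamma^0)=0$. This function is deterministic and affine. We have $I(\Gamma^0R)=\mathrm{vect}(R-\mathbb I_K)$ and $J^0\mathrm{vect}(\Gamma^0A)=\mathrm{vect}A$. Both conditions hold, and (9) applies with $\gamma^0_{N,T}=\gamma^0$.

**Orthogonal factors.** Suppose that $\Gamma^{0\top}\Gamma^0=\mathbb I_K$, that $V^{ff}$ is diagonal with entries $v_1>\dots>v_K$, and that every factor has positive mean. Let $\widehat V(\Gamma)$ and $\bar f(\Gamma)$ be the sample second moment and mean of $\widehat f_t(\Gamma)$. Let $I$ stack three blocks:

1. the upper triangle of $\Gamma^\top\Gamma-\mathbb I_K$;
2. the strict upper triangle of $\widehat V$, written $\mathrm{vecb}\,\widehat V$;
3. the negative parts of each $\widehat V_{kk}-\widehat V_{k+1,k+1}$ and each $\bar f_k$, which fix order and signs.

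Proposition 1 gives uniform convergence of $\widehat V$ and its derivatives. The same proof covers the linear form $\bar f$, with $d_t$ on the right of (4). At $\Gamma^0R$ the limits are $R^{-1}V^{ff}R^{-\top}$ and $R^{-1}\mathbb Ef_t$. Hence $I^0(\Gamma^0R)=0$ forces $R=\mathbb I_K$, and Condition 1 holds.

The third block vanishes on a ball around $\Gamma^0$ with probability tending to one, so Condition 2(b) holds. If $J^0\mathrm{vect}(\Gamma^0A)=0$, the first block gives $A+A^\top=0$, and the second gives $(v_k-v_l)A_{kl}=0$ for $k<l$. Thus $A=0$, and (9) applies.

The bound used for (8) also gives $\widehat V(\Gamma^0)=T^{-1}\sum_tf_tf_t^\top+O_p((NT)^{-1/2}+N^{-1})$. If $T^{-1/2}\sum_t\mathrm{vecb}(f_tf_t^\top)\xrightarrow{d}Z_2$, the first line of Theorem 2 therefore yields the slower limit

$$\sqrt T\,(\widehat\gamma-\gamma^0)\xrightarrow{d}-\Lambda^{-1}J^{0\top}(0,Z_2^\top,0)^\top.$$

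### 5.4 Factor Asymptotics

Substituting for $m_t$ in the formula for $\widehat f_t$ gives

$$\widehat f_t(\widehat\Gamma)-f_t=(\widehat\Gamma^\top W_t\widehat\Gamma)^{-1}\widehat\Gamma^\top\big[u_t-W_t(\widehat\Gamma-\Gamma^0)f_t\big].$$

The matrix in front of the bracket is bounded on $\mathcal E$. With (2) and Theorem 1, this proves the last result.

**Theorem 3** (Factors). *Under the hypotheses of Theorem 1, for each fixed $t$,*

$$\widehat f_t(\widehat\Gamma)-f_t=O_p\big(N^{-1/2}+\|\widehat\Gamma-\Gamma^0\|\big)=o_p(1).$$

# Appendix

Nothing below is used in the proofs of Theorems 1–3.

## A Proof of Proposition 3 for $r>0$

Set $Q_t=Q(W_t)$ and $B_t=B(W_t)$ when $W_t\in\mathcal W$, and set both to zero otherwise. These are bounded functions of $C_t$ that converge in probability to $Q^0$ and $B^0$. By (7), on $\mathcal E$ the remainder in (8) is the vectorization of

$$\frac1{\sqrt{NT}}\sum_{i,t}(Q_t-Q^0)z_{i,t}f_t^\top+\sqrt{\frac TN}\cdot\frac1T\sum_t(D_t+U_t),$$

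where

$$D_t=\frac1N\sum_iQ_tz_{i,t}z_{i,t}^\top B_t^\top,\qquad U_t=\frac1N\sum_{i\ne j}Q_tz_{i,t}z_{j,t}^\top B_t^\top.$$

*The first sum.* Assumption 7 makes its terms pairwise orthogonal. Its second moment is therefore $\mathbb E\|(Q_1-Q^0)z_{1,1}f_1^\top\|^2$. This tends to zero by dominated convergence, since $\Omega^{cef}$ is finite.

*The diagonal terms.* Let $\Sigma_t=\mathbb E[z_{i,t}z_{i,t}^\top\mid\mathfrak F]$, which is the $L^1$ limit of $N^{-1}\sum_iz_{i,t}z_{i,t}^\top$. Dominated convergence gives $\mathbb E\|D_t-Q^0\Sigma_tB^{0\top}\|\to0$, and this expectation does not depend on $t$. By (P2), $T^{-1}\sum_t\mathrm{vect}D_t\xrightarrow{p}\mu$.

*The off-diagonal terms.* Put $\sigma_t=\mathrm{tr}\,\Sigma_t$. By (P1) and Assumption 1,

$$\mathbb E\Big[\big\|\textstyle\sum_{i\ne j}z_{i,t}z_{j,t}^\top\big\|^2\,\Big|\,\mathfrak F\Big]=N(N-1)\big(\sigma_t^2+\mathrm{tr}\,\Sigma_t^2\big)\le2N^2\sigma_t^2.$$

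By Assumption 7, the $U_t$ are orthogonal across dates given $\mathfrak F$. Hence

$$\mathbb E\Big[\Big\|\frac1T\sum_tU_t\Big\|^2\,\Big|\,\mathfrak F\Big]\lesssim\frac{\max_{t\le T}\sigma_t}T\cdot\frac1T\sum_t\sigma_t.$$

The last average has a finite almost sure limit, which forces $\max_{t\le T}\sigma_t/T\to0$. Thus $T^{-1}\sum_tU_t\xrightarrow{p}0$. □

## B Two Counterexamples

Both examples have $K=1$, $L=2$, and $f_t=1$. They are stochastic panels under the coordinate shifts.

### B.1 Assumption 5(b) Cannot Be Dropped

Let $\Gamma^0=(1,1)^\top$ and $\Psi=\{a(1,b)^\top:a,b\in[\frac12,2]\}$, with normalization $a=1$. Draw $\delta_t$ i.i.d. uniform on $(0,1)$. For each $(i,t)$, three independent fair coins choose a scale $\ell\in\{1,\delta_t\}$, a sign $\varepsilon=\pm1$, and a type:

- Type 1 has $c=(\ell,0)$ and $e=0$.
- Type 2 has $c=(0,\ell)$ and $e=\varepsilon/\ell$.

Then $c$ and $z$ are bounded, and $\Omega_t=\frac14(1+\delta_t^2)\mathbb I_2$. KPS's Assumptions 1–4 hold, as do Assumption 5(a) and Conditions 1–2.

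At date $t$, let $p$ and $q$ be the sums of $\ell^2$ over the two types, and let $s$ be the sum of $\varepsilon$ over type 2. Up to a constant, $G((1,b)^\top)=-(2NT)^{-1}\sum_th_t(b)$, where

$$h_t(b)=\frac{(p+bq)^2+2bs(p+bq)}{p+b^2q}+\frac{b^2s^2}{p+b^2q}.$$

On $[\frac12,2]$, the first fraction has derivative bounded in absolute value by a constant times $p+q+|s|\le2N$. The second has derivative

$$\frac{2bps^2}{(p+b^2q)^2}\ge\frac{ps^2}{(p+4q)^2}=:\zeta_t\ge0.$$

Fix $N\ge2$. With positive probability, and independently of $\delta_t$, the coins give every unit the scale $\delta_t$ and exactly one unit type 2. In that case $\zeta_t=(N-1)(N+3)^{-2}\delta_t^{-2}$. So $\mathbb E\zeta_t=\infty$, and $T^{-1}\sum_t\zeta_t\to\infty$ almost surely.

We can therefore choose $T_N\ge N$ so that $\partial G/\partial b\le-N$ on all of $[\frac12,2]$ with probability at least $1-1/N$. On this event $\widehat\Gamma=(1,2)^\top$, so the conclusion of Theorem 1 fails.

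On the same event $\|S(\Gamma^0)\|\ge N$. Scale invariance makes $S(\Gamma^0)$ orthogonal to $\Gamma^0$, which spans $\ker H^0$. The right sides in Theorem 2 then diverge while the left sides stay bounded, so that conclusion fails too.

### B.2 Orthogonality Alone Does Not Suffice When $r>0$

Let $\Gamma^0=(1,0)^\top$ and $T=N$. Independently for each $(i,t)$, draw $a$ uniform on $\{1,2\}$ and an independent fair sign $s$. Set $c=(a,s)$ and $e=s(2a-3)$. Then $\mathbb Ez=0$, $e^2=1$, and $\Omega=\mathrm{diag}(5/2,1)$. All seven KPS assumptions hold, and their Proposition 3 asserts a centered normal limit.

Suppress the date, so that subscripts on $u$ and $W$ denote entries. By (7), the second entry of $-\sqrt{NT}S(\Gamma^0)$ is $\sum_tu_2+T^{-1}\sum_t\xi_t$, where

$$\xi_t=\frac{N(u_2-W_{21})u_1}{W_{11}}-\frac{NW_{21}u_1^2}{W_{11}^2}.$$

Here $W_{11}\ge1$, and $u_1,u_2,W_{21},W_{11}-\frac52$ are averages of $N$ bounded, centered, i.i.d. variables. So the $\xi_t$ are i.i.d. with bounded variance, and

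$$\mathbb E\xi_t=\tfrac25\,\mathbb E[(se-as)\,ae]+O(N^{-1/2})\to-\tfrac35.$$

The sum $\sum_tu_2$ is asymptotically standard normal. The limit is therefore $\mathrm{Normal}(-\frac35,1)$, which is not centered.
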